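\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,enumerate,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\bin}{Bin}
\DeclareMathOperator{\od}{od}
\DeclareMathOperator{\eff}{eff}
\newcommand{\e}{\mathrm{e}}
\newcommand{\der}{\,\mathrm{d}}
\newcommand{\X}{\mathcal{X}}

\title{Minimax Redundancy and R\'enyi Capacity\\ with Few Input Letters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The capacity of a channel equals the minimax redundancy of its output
distributions, both for Kullback-Leibler divergence and for R\'enyi
divergence of any positive order. If there are $n$ output letters, then
$n$ input letters are enough for equality. The identity does not say how
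much is lost with fewer.

We show that, for Kullback-Leibler divergence, $m \leq n$ input letters
always achieve a fraction $\ln m/\ln n$ of the minimax redundancy, and that
this is best possible. We prove the corresponding sharp inequality for
every order $\alpha \geq 1/2$ once $m$ exceeds a threshold that depends
only on $\alpha$, and show that it fails for $\alpha < 1/2$. For all
$\alpha \in (0,1)$ and all $m$ we also find the exact worst-case loss on
arbitrary alphabets.
\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{hannel} capacity and minimax redundancy are two ways to
measure the size of a family $\{P_\theta \mid \theta \in \Theta\}$ of
distributions on a space $\X$. The first comes from communication and the
second from universal coding, and for Kullback-Leibler divergence it is a
classical fact that they agree \cite{Gallager1968,Kemperman1974}. For
R\'enyi divergence $D_\alpha$ they become
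\begin{equation}\label{eqn:CR}
  C_\alpha = \sup_\pi \inf_Q \int D_\alpha(P_\theta\|Q) \der\pi(\theta),
  \qquad
  R_\alpha = \inf_Q \sup_\theta D_\alpha(P_\theta\|Q).
\end{equation}
Csisz\'ar \cite{Csiszar1995} proves that $C_\alpha = R_\alpha$ for finite
alphabets. Van Erven and Harremo\"es \cite[Theorem~34]{VanErvenHarremoes2014}
allow general $\Theta$ and every $\alpha \in [0,\infty]$, with $\X$ finite,
and Nakibo\u{g}lu \cite{Nakiboglu2019} obtains the identity, with capacity
in Sibson's form, for all positive orders on arbitrary spaces.

These results place no limit on the number of input letters that $\pi$ may
use. A transmitter, however, may only be able to handle a few letters, and
a lower bound on redundancy is simplest when it involves only a few
sources. The problem of selecting inputs is studied by Mezghani, Ivrlac and
Nossek \cite{Mezghani2008}, and by Egger et al.\ \cite{Egger2024}, who
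observe that capacity is not submodular in the set of inputs and bound the
loss by $\chi^2$-divergences between rows of the channel matrix. This paper
strengthens the identity $C_\alpha = R_\alpha$ to sharp inequalities for a
given number of letters, which do not depend on the structure of the
channel.

\subsection{Capacity with Few Input Letters}

Let $C_\alpha^{(m)}$ be the supremum of the capacities of subfamilies with
at most $m$ members, and let
\begin{equation*}
  \ell_\alpha(t) = \frac{t^{1-1/\alpha}-1}{1-1/\alpha},
  \qquad \ell_1(t) = \ln t, \qquad \ell_\infty(t) = t-1.
\end{equation*}
Suppose that $\X$ has $n$ elements and that $\alpha \geq 1/2$. Our main
result is that
\begin{equation}\label{eqn:main}
  \frac{\ell_\alpha(m)}{\ell_\alpha(n)}\, \ell_\alpha\big(\e^{R_\alpha}\big)
  \;\leq\; \ell_\alpha\big(\e^{C_\alpha^{(m)}}\big)
  \;\leq\; \ell_\alpha\big(\e^{R_\alpha}\big)
  \qquad \text{for } m_\alpha \leq m \leq n,
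\end{equation}
where
\begin{equation*}
  m_\alpha = 2 \quad \text{for } \alpha \in \{\tfrac12,1,\infty\},
  \qquad m_\alpha = (15\alpha)^3 \quad \text{otherwise.}
\end{equation*}
The case $m=n$ is the known identity. For every $m<n$ in this range the
constant is optimal. For $m < m_\alpha$ we only prove \eqref{eqn:main} with
an additional factor $1-5/\sqrt m$ on the left, which we believe to be
unnecessary.

\subsection{Special Orders}

The most important order is $\alpha = 1$, for which \eqref{eqn:main} reads
\begin{equation}\label{eqn:shannon}
  C_1^{(m)} \geq \frac{\ln m}{\ln n}\, R_1 \qquad (2 \leq m \leq n).
\end{equation}
We will in fact show that $C_1^{(m)}/\ln m$ is nonincreasing in $m$ for
every channel. By writing the input in base $m$ and using the chain rule,
one easily gets the constant $1/\lceil \log_m n\rceil$, but this is sharp
only if $n$ is a power of $m$; for $m = n-1$ it is $1/2$. The closest
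earlier result is by Bristiel and Caputo
\cite[Theorem~1.1]{BristielCaputo2024}. It implies the analogue of
\eqref{eqn:shannon} for mutual information under \emph{uniform} input
distributions, and for $m=n-1$ it amounts to the contraction coefficient of
the coloring channel, which was found by Gu and Polyanskiy
\cite{GuPolyanskiy2023}. Capacity achieving distributions are usually not
uniform, and dealing with this is the main work of the present paper.

The orders $1/2$ and $\infty$ are easy, and are included for completeness.
For $\alpha = 1/2$, \eqref{eqn:main} is Henk's generalization
\cite{Henk1992} of Jung's theorem, applied to the vectors $\sqrt{p_\theta}$,
and for $\alpha = \infty$ it is an averaging argument.

For $\alpha < 1$ one may let $n$ tend to infinity and still retain a bound.
For these orders we determine the smallest possible value of
$C_\alpha^{(m)}$ given $R_\alpha$, over all families on all spaces. This
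gives the exact worst-case rate of convergence in Nakibo\u{g}lu's theorem.

\subsection{Outline}

Section~\ref{sec:definition} fixes the definitions, and
Section~\ref{sec:minimax} states the results for $\alpha \geq 1/2$. Their
proof rests on an inequality for pairs of probability vectors, which is
derived in Section~\ref{sec:simplex} and applied in
Section~\ref{sec:removing} to remove input letters one at a time.
Section~\ref{sec:small} treats orders below $1$ on arbitrary alphabets, and
Section~\ref{sec:counterexamples} shows that the restrictions on the order
are necessary.

\section{Definition of Restricted Capacity}\label{sec:definition}

Throughout, $\X$ is an arbitrary measurable space, $\alpha \in (0,\infty]$
and $s = 1/\alpha$. Input distributions $\pi$ have finite support, so the
$P_\theta$ that they involve have densities $p_\theta$ with respect to a
common measure $\mu$. Sibson's information \cite{Sibson1969} is
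\begin{equation*}
  I_\alpha(\pi) = \frac{\alpha}{\alpha-1}
    \ln \int \Big(\sum_\theta \pi_\theta p_\theta^\alpha\Big)^{s} \der\mu.
\end{equation*}
For $\alpha=1$ it is defined as the mutual information, and for
$\alpha=\infty$ as $\ln \int \max_{\theta:\pi_\theta>0} p_\theta \der\mu$.
We will use the known identity in the following form
\cite[Theorem~1]{Nakiboglu2019}: for every non-empty family and every
$\alpha \in (0,\infty]$,
\begin{equation}\label{eqn:identity}
  \sup_\pi I_\alpha(\pi) = R_\alpha.
\end{equation}

\begin{definition}
The \emph{capacity with $m$ letters} $C_\alpha^{(m)}$ is the supremum of
$I_\alpha(\pi)$ over all $\pi$ that are supported on at most $m$ points. For
$m \geq 2$, the \emph{efficiency} is
$\eff_\alpha(m) = \ell_\alpha\big(\e^{C_\alpha^{(m)}}\big)/\ell_\alpha(m)$.
\end{definition}

By \eqref{eqn:identity}, $C_\alpha^{(m)}$ is the supremum of the minimax
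redundancies of subfamilies with at most $m$ members. For finite $\X$ it is
therefore also the value of $C_\alpha$ in \eqref{eqn:CR} when $\pi$ is
restricted to $m$ points \cite[Theorem~34]{VanErvenHarremoes2014}. We
abbreviate $J(\pi) = \ell_\alpha(\e^{I_\alpha(\pi)})$, so that
\begin{equation}\label{eqn:J}
  J(\pi) = \frac{1}{s-1}\Big(1 - \int \Big(\sum_\theta \pi_\theta
    p_\theta^\alpha\Big)^{s} \der\mu\Big) \qquad (\alpha \neq 1,\infty).
\end{equation}

\begin{example}[Erasure Channel]\label{ex:erasure}
Let $\Theta = \{1,\ldots,n\}$, and let $P_\theta$ put mass $t$ on $\theta$
and mass $1-t$ on an erasure symbol. Then
$J(\pi) = t(1-\sum_\theta \pi_\theta^s)/(s-1)$, with the obvious limits for
$\alpha \in \{1,\infty\}$. On $m$ points this is maximized by the uniform
distribution, so $\eff_\alpha(m) = t$ for $2 \leq m \leq n$.
\end{example}

The next lemma is a standard consequence of \eqref{eqn:identity}; compare
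\cite[Section~4.5]{Gallager1968}.

\begin{lemma}\label{lem:caratheodory}
If $\X$ or $\Theta$ has at most $n$ elements, then
$C_\alpha^{(n)} = R_\alpha$.
\end{lemma}

\begin{IEEEproof}
Only the case $|\X| \leq n$ needs proof. Given $\pi$, consider the polytope
of nonnegative weights $\omega$ on its support such that
$\sum \omega_\theta p_\theta^\alpha = \sum \pi_\theta p_\theta^\alpha$. Its
vertices have at most $n$ nonzero entries. With
$|\omega| = \sum \omega_\theta$, we have
$I_\alpha(\omega/|\omega|) = I_\alpha(\pi) + (1-\alpha)^{-1}\ln|\omega|$ for
$\alpha \neq 1,\infty$, while for $\alpha=1$ we have $|\omega|=1$ and $I_1$
is affine on the polytope. In both cases the maximum is attained at a
vertex. For $\alpha = \infty$, keep one maximizer of $p_\theta(x)$ for each
$x$.
\end{IEEEproof}

\section{Minimax Results}\label{sec:minimax}

Efficiency is constant for the erasure channel. Beyond the threshold
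$m_\alpha$, no channel can make it grow:

\begin{theorem}[Decreasing Efficiency]\label{thm:monotone}
Let $\alpha \in [\frac12,\infty]$. For any family of distributions on any
space,
\begin{align}
  \eff_\alpha(m) &\geq \eff_\alpha(n)
    && \text{for } m_\alpha \leq m \leq n, \label{eqn:exact}\\
  \eff_\alpha(m) &\geq \big(1-5/\sqrt m\big) \eff_\alpha(n)
    && \text{for } 2 \leq m \leq n. \label{eqn:almost}
\end{align}
\end{theorem}

The proof occupies Sections~\ref{sec:simplex} and~\ref{sec:removing}. Our
main result follows at once.

\begin{theorem}[Capacity and Redundancy]\label{thm:main}
Let $\alpha \in [\frac12,\infty]$, and suppose that $\X$ or $\Theta$ has at
most $n$ elements. Then \eqref{eqn:main} holds, and in particular so does
\eqref{eqn:shannon}. The first inequality in \eqref{eqn:main} is an
equality for a family with $|\X| = |\Theta| = n$ and, for each value of
$R_\alpha \in [0,\ln n]$, for a family with $|\Theta|=n$.
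\end{theorem}

\begin{IEEEproof}
Combine \eqref{eqn:exact} with Lemma~\ref{lem:caratheodory}. Equality holds
in Example~\ref{ex:erasure}, where
$\ell_\alpha(\e^{R_\alpha}) = t\,\ell_\alpha(n)$; for $t=1$ the erasure
symbol may be left out.
\end{IEEEproof}

We have not tried to optimize $m_\alpha$, and we do not know whether a
threshold is needed at all.

\begin{conjecture}\label{conj:all}
Inequality \eqref{eqn:exact} holds for all $\alpha \in [\frac12,\infty]$ and
$2 \leq m \leq n$.
\end{conjecture}

\section{An Inequality on the Simplex}\label{sec:simplex}

For $s>0$ and $t \geq 0$, let
\begin{equation*}
  \phi_s(t) = \frac{t^s - 1 - s(t-1)}{s-1}, \qquad
  \phi_1(t) = t \ln t - t + 1.
\end{equation*}
Then $\phi_s(1) = \phi_s'(1) = 0$, $\phi_s(0) = 1$ and
$\phi_s''(t) = s t^{s-2}$. Consequently, for $t \geq 1$,
\begin{equation}\label{eqn:monotones}
  \phi_s(t)/s \text{ is nondecreasing in $s$ and at least } t-1-\ln t.
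\end{equation}
We write $\phi = \phi_s$. In this section $0<s<2$, and $\chi = \phi_{2-s}$.

\subsection{The Weights}

For $x \in (0,1)$, let $\od(x) = x/(1-x)$ denote the odds of $x$, and define
\begin{equation*}
  c(x) = \od(x)^2\, \phi(1/x), \qquad d(x) = 1 - c(x)c(1-x), \qquad
  c_* = c(\tfrac12) = \phi(2).
\end{equation*}
A direct computation gives
\begin{equation}\label{eqn:reflection}
  x^2 \phi(1/x) = (1-x)^2 - \chi(x).
\end{equation}

\begin{lemma}\label{lem:c}
The function $c$ is increasing and concave, and $0 < c \leq s/2$. The
function $d$ is positive, convex and symmetric around $1/2$. The function
$\od(c(x))/x$ is nonincreasing.
\end{lemma}

\begin{IEEEproof}
By \eqref{eqn:reflection} and Taylor's formula,
$1-c(x) = \int_0^1 (1-y)\chi''(1-y+yx) \der y$, and
$\chi''(t) = (2-s)t^{-s}$ is decreasing, convex and at least $2-s$ on
$(0,1]$. This proves the first claim. The second follows because the
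product of an increasing and a decreasing positive concave function is
concave. Finally, $\od(c(x))/x = x\phi(1/x)/\chi(x)$. The numerator and
denominator have a double zero at $1$, and the ratio of their second
derivatives is $s/((2-s)x)$, which is decreasing. Two applications of the
monotone form of l'H\^opital's rule complete the proof.
\end{IEEEproof}

\begin{definition}
A pair $(x,r) \in (0,\frac12] \times (0,1)$ is \emph{admissible} if
$\od(r) \leq \od(c(x))/\od(c_*)$. Its weights are
\begin{equation*}
  v(x,r) = \frac{x^2}{d(x)}\Big(\frac1r + \frac{c(1-x)}{1-r}\Big), \qquad
  w(x,r) = \frac{(1-x)^2}{d(x)}\Big(\frac{c(x)}{r} + \frac{1}{1-r}\Big).
\end{equation*}
\end{definition}

By Lemma~\ref{lem:c}, a sufficient condition for admissibility is that
$x \leq 1/2$ and $\od(r) \leq 2x$. The weights are the solution of
\begin{equation}\label{eqn:endpoints}
  v - w\,\phi\Big(\frac{1}{1-x}\Big) = \frac{x^2}{r}, \qquad
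  w - v\,\phi\Big(\frac1x\Big) = \frac{(1-x)^2}{1-r}.
\end{equation}

\begin{theorem}[Simplex Inequality]\label{thm:simplex}
Let $\pi$ and $r$ be probability vectors with $n \geq 2$ entries, all
positive. For each $i$, suppose that either $(v_i,w_i) = (\pi_i^2/r_i,0)$,
or $(\pi_i,r_i)$ is admissible and $v_i,w_i$ are its weights. Then for
every probability vector $u$
\begin{equation}\label{eqn:simplex}
  \sum_{i=1}^n w_i\, \phi\Big(\frac{1-u_i}{1-\pi_i}\Big)
  \leq \sum_{i=1}^n v_i\, \phi\Big(\frac{u_i}{\pi_i}\Big).
\end{equation}
\end{theorem}

For $s=1$ and uniform $\pi = r$, this contains the inequality for the
coloring channel in \cite{GuPolyanskiy2023,BristielCaputo2024}. The freedom
to take $r \neq \pi$ will be important below. The proof requires a
comparison lemma, which we prove by the classical method of counting sign
changes of a derivative.

\subsection{Comparison with a Single Function}

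For $y \in (0,1)$ and $a \geq 1$, let
\begin{equation*}
  g_{y,a}(t) = a\,\phi(t) - a'\,\phi\Big(\frac{1-yt}{1-y}\Big)
  \qquad (0 \leq t \leq 1),
\end{equation*}
where $a' \geq 0$ is determined by $g_{y,a}(0) = 1$.

\begin{lemma}\label{lem:comparison}
If $y_1 \leq y_2$ and $a_1 \leq a_2$, then $g_{y_1,a_1} \geq g_{y_2,a_2}$.
Moreover, for $a_* = 1/(1-c_*)$ the function $\psi = g_{1/2,a_*}$ is
nonnegative and $\sqrt\psi$ is convex.
\end{lemma}

\begin{IEEEproof}
The difference $f = g_{y_1,a_1} - g_{y_2,a_2}$ satisfies
$f(0) = f(1) = f'(1) = 0$, so $f''(t_0) = 0$ for some $t_0 \in (0,1)$. There
are constants $b_1,b_2 \geq 0$ such that
\begin{equation*}
  \frac{(1/y_2-t)^{2-s}}{s} f''(t)
  = -(a_2-a_1)\Big(\frac{1/y_2-t}{t}\Big)^{2-s}
    - b_1 \Big(\frac{1/y_2-t}{1/y_1-t}\Big)^{2-s} + b_2,
\end{equation*}
and this is nondecreasing in $t$. Thus $f$ is convex on $[t_0,1]$, where it
is nonnegative because $f(1)=f'(1)=0$, and concave on $[0,t_0]$, where it is
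nonnegative because it is so at both end points.

Next, $\psi(t) = a_*(\phi(t) - \phi(2-t))$ has $\psi''>0$ and $\psi'''<0$ on
$(0,1)$, and $\psi(1) = \psi'(1) = 0$. Hence $\psi > 0$ on $[0,1)$. The
function $2\psi\psi'' - (\psi')^2$, which has the sign of $(\sqrt\psi)''$,
vanishes at $1$ and has derivative $2\psi\psi''' \leq 0$, so it is
nonnegative.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:simplex}]
Let $G_i(y) = v_i\phi(y/\pi_i) - w_i\phi((1-y)/(1-\pi_i))$, and put
$a_i = \pi_i^2/r_i$ and $e_i = (1-\pi_i)^2/(1-r_i)$. We claim that
\begin{equation}\label{eqn:twosides}
  G_i(\pi_i t) \geq a_i \psi(t), \qquad
  G_i\big(1-(1-\pi_i)t\big) \geq -e_i \psi(t) \qquad (0 \leq t \leq 1).
\end{equation}
If $w_i = 0$, this holds because $G_i \geq 0$ and
$\phi = g_{1/2,1} \geq \psi$. Otherwise, by \eqref{eqn:endpoints}, the
left-hand sides are $a_i\, g_{\pi_i,v_i/a_i}(t)$ and
$-e_i\, g_{1-\pi_i,w_i/e_i}(t)$. As $\pi_i \leq 1/2$,
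Lemma~\ref{lem:comparison} reduces the claim to
$v_i/a_i \leq a_* \leq w_i/e_i$. Admissibility and $c(1-\pi_i) \geq c_*$
give
\begin{equation*}
  \frac{w_i}{e_i} = \frac{1 + c(\pi_i)/\od(r_i)}{d(\pi_i)}
  \geq \frac{1 - c_* c(\pi_i)}{(1-c_*)\,d(\pi_i)} \geq a_*,
\end{equation*}
or equivalently $1-e_i/w_i \geq c_*$. By \eqref{eqn:endpoints} and
Lemma~\ref{lem:c},
$(1-a_i/v_i)(1-e_i/w_i) = 1-d(\pi_i) \leq c_*^2$. Hence
$1-a_i/v_i \leq c_*$, which proves \eqref{eqn:twosides}.

Now assume that $u \neq \pi$, and let $N = \{i \mid u_i > \pi_i\}$ and
$\delta_i = |u_i-\pi_i|$. Put
\begin{equation*}
  \sigma = \sum_{j \notin N} \pi_j, \qquad
  \varrho = \sum_{j \notin N} r_j, \qquad
  \delta = \sum_{j \notin N} \delta_j = \sum_{i \in N} \delta_i
  \in (0,\sigma].
\end{equation*}
The function $h(y) = \sqrt{\psi(1-y)}$ is convex on $[0,1]$. So by
\eqref{eqn:twosides}, the Cauchy-Schwarz inequality and Jensen's inequality,
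\begin{equation*}
  \sum_{j \notin N} G_j(u_j)
  \geq \sum_{j \notin N} \frac{\big(\pi_j h(\delta_j/\pi_j)\big)^2}{r_j}
  \geq \frac{\big(\sigma h(\delta/\sigma)\big)^2}{\varrho}.
\end{equation*}
For $i \in N$ we have $1-r_i \geq \varrho$ and
$\delta_i/(1-\pi_i) \leq \delta/\sigma$. Since $h(0)=0$, the ratio $h(y)/y$
is nondecreasing, and therefore
\begin{equation*}
  -\sum_{i \in N} G_i(u_i)
  \leq \sum_{i \in N} \frac{(1-\pi_i)^2}{1-r_i}\,
       h\Big(\frac{\delta_i}{1-\pi_i}\Big)^2
  \leq \frac{\big(\sigma h(\delta/\sigma)\big)^2}{\varrho}
       \sum_{i \in N} \frac{\delta_i^2}{\delta^2}.
\end{equation*}
The last sum is at most $1$, so $\sum_i G_i(u_i) \geq 0$, as required.
\end{IEEEproof}

The final step, which balances the coordinates against each other by the
Cauchy-Schwarz inequality, resembles Vontobel's proof that the Bethe entropy
is concave \cite{Vontobel2013}.

\section{Removing One Letter}\label{sec:removing}

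Fix $n \geq 3$, and write
\begin{equation*}
  k = n-1, \qquad z = 1/n, \qquad
  \gamma = 1 - \ell_\alpha(k)/\ell_\alpha(n).
\end{equation*}
Concavity of $\ell_\alpha$ implies that $\gamma \leq 1/k$. Take any $n$
letters, labelled $1,\ldots,n$, let $\pi$ maximize $I_\alpha$ among the
distributions on these letters, and let $J = J(\pi)$. For \eqref{eqn:exact}
it is sufficient to find, whenever $k \geq m_\alpha$, a distribution $\pi'$
on $k$ letters with $J(\pi') \geq (1-\gamma)J$. We may assume that all
$\pi_i$ are positive. Let $\pi^{-i}$ be $\pi$ conditioned on the letter not
being $i$, and let $L_i = J - J(\pi^{-i})$ be the resulting loss. Apart from
one case with $n=3$, we will show that
\begin{equation}\label{eqn:goal}
  \min_i L_i \leq \gamma J.
\end{equation}

\begin{lemma}\label{lem:loss}
Let $\alpha < \infty$, $g = \sum_i \pi_i p_i^\alpha$,
$\mathrm{d}\nu = g^s \der\mu$ and $u_i = \pi_i p_i^\alpha/g$. Then for all $i$
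\begin{equation*}
  J = \int \phi\Big(\frac{u_i}{\pi_i}\Big) \der\nu, \qquad
  L_i = \int \phi\Big(\frac{1-u_i}{1-\pi_i}\Big) \der\nu.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Let $t_i = u_i/\pi_i$. For any $\pi'$ on the same letters,
\begin{equation*}
  J(\pi') = \sum_i \pi_i' \int \phi(t_i) \der\nu
          - \int \phi\Big(\sum_i \pi_i' t_i\Big) \der\nu.
\end{equation*}
This follows from \eqref{eqn:J}, or from the definition of mutual
information, because the affine parts of $\phi$ cancel. As $\nu$ is finite,
the $t_i$ are bounded and $\sum \pi_i t_i = 1$, the last integral is
$O(|\pi'-\pi|^2)$. Since $\pi$ is an interior maximum, the integrals
$\int \phi(t_i)\der\nu$ are all equal, and hence equal to $J$. Now take
$\pi' = \pi^{-i}$.
\end{IEEEproof}

\subsection{The Orders $1/2$ and $\infty$}\label{sec:easy}

For $\alpha = 1/2$ we have $\phi(t) = (t-1)^2$ and $\gamma = 1/k^2$.
Lemma~\ref{lem:loss} gives $L_i = \od(\pi_i)^2 J$, so \eqref{eqn:goal} holds
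for the smallest $\pi_i$.

For $\alpha = \infty$ we have $\gamma = 1/k$. Let $p_{(1)}$, $p_{(2)}$ and
$\bar p$ be the pointwise largest, second largest and average of
$p_1,\ldots,p_n$. Then \eqref{eqn:goal} follows from
\begin{equation*}
  \sum_i L_i = \int (p_{(1)} - p_{(2)}) \der\mu
  \leq \frac nk \int (p_{(1)} - \bar p) \der\mu = \frac nk J.
\end{equation*}

\subsection{Reduction to One Variable}

From now on $0<s<2$. Integrating \eqref{eqn:simplex} with respect to $\nu$,
we find that
\begin{equation}\label{eqn:integrated}
  \sum_i w_i L_i \leq J \sum_i v_i.
\end{equation}
So \eqref{eqn:goal} holds if we can choose $r$ such that
$\sum_i (\gamma w_i - v_i) \geq 0$. We will take $r_i = r(\pi_i)$, where
\begin{equation*}
  r(x) = x + \tau(x-z), \qquad 0 < \tau \leq s/2, \qquad \kappa = 1+\tau.
\end{equation*}
Thus $r$ is further from uniform than $\pi$.

Let $K = 1 + k\phi(n/k)$ and $Y = 1-\gamma\phi(n)$. From
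$\phi(t)+t-1 = t(t^{s-1}-1)/(s-1)$, which is read as $t\ln t$ for $s=1$, we
get $\gamma(\phi(n)+k) = K$, and hence
\begin{equation}\label{eqn:Y}
  Y = 1 + k\gamma - K = k\big(\gamma - \phi(n/k)\big)
    = \frac{k\,d(z)}{\phi(n)+k}.
\end{equation}
In particular $0<Y<1$. Also $1 \leq K \leq 1+1/k$, because $K = 1+c(1-z)/k$.
Define
\begin{equation*}
  S = sK + (1-\tau)Y, \qquad \lambda = \frac{nS}{k\,d(z)},
\end{equation*}
and, using \eqref{eqn:reflection},
\begin{align*}
  \xi(x) &= x^2\big(1-\gamma\phi(\tfrac1x)\big)
          = x^2 - \gamma(1-x)^2 + \gamma\chi(x),\\
  \eta(x) &= (1-x)^2\big(\gamma - \phi(\tfrac{1}{1-x})\big)
          = \gamma(1-x)^2 - x^2 + \chi(1-x).
\end{align*}
We denote divided differences by $f[z,x] = (f(x)-f(z))/(x-z)$ and
$f[z,z,x] = (f[z,x]-f'(z))/(x-z)$, extended to $x=z$ by continuity.
Everything will depend on the sign of
\begin{equation}\label{eqn:F}
  F(x) = \frac{A(x)}{r(x)} - \frac{B(x)}{1-r(x)} + \lambda\, d[z,x],
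\end{equation}
where
\begin{equation*}
  A(x) = \kappa S - \xi[z,z,x], \qquad
  B(x) = \kappa S/k - \eta[z,z,x].
\end{equation*}

\begin{lemma}\label{lem:criterion}
Suppose that $n \geq 4$ or $s=1$. Let $x_0 = sz/(2+s)$ and
$b \in (z,\frac12]$. Then \eqref{eqn:goal} holds under the following two
conditions:
\begin{enumerate}[(i)]
\item for $x_0 < x \leq b$, the pair $(x,r(x))$ is admissible and
  $F(x) \geq 0$;
\item either $b^2/r(b) \leq \lambda(b-z)$, or $\pi_i \leq b$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Suppose first that $\pi_i \leq x_0$ for some $i$. We have
$2\phi(n) \geq sk$, by \eqref{eqn:monotones} if $n \geq 4$ and directly if
$n=3$ and $s=1$. Convexity of $\phi$ then gives
\begin{equation*}
  \phi(1/\pi_i) \geq (1+2/s)\phi(n) \geq \phi(n)+k \geq 1/\gamma.
\end{equation*}
The function $y \mapsto \phi(y/\pi_i)/\phi(1/\pi_i) - \phi((1-y)/(1-\pi_i))$
has a double zero at $\pi_i$, a zero at $1$ and a negative third derivative,
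so it is nonnegative on $[0,1]$. By Lemma~\ref{lem:loss},
$L_i \leq J/\phi(1/\pi_i) \leq \gamma J$.

Alternatively, suppose that all $\pi_i > x_0$. Then the $r(\pi_i)$ are
positive and sum to $1$. From \eqref{eqn:Y} and
$t\phi'(t) = s(\phi(t)+t-1)$ we compute
\begin{equation}\label{eqn:atz}
  \xi(z) = z^2Y, \qquad \eta(z) = z(1-z)Y, \qquad
  \xi'(z) = -\eta'(z) = z(2Y+sK).
\end{equation}
With $\delta = x-z$ and $r = r(x) = z+\kappa\delta$, it follows that
\begin{equation*}
  \xi(x) = r\,(zY + S\delta) - \delta^2 A(x), \qquad
  \eta(x) = (1-r)(zY - S\delta/k) - \delta^2 B(x).
\end{equation*}
Hence, for $x_0 < x \leq b$,
\begin{equation}\label{eqn:tangent}
  \gamma w(x,r) - v(x,r)
  = \frac{1}{d(x)}\Big(\frac{\eta(x)}{1-r} - \frac{\xi(x)}{r}\Big)
  = -\lambda\delta + \frac{\delta^2 F(x)}{d(x)} \geq -\lambda\delta.
\end{equation}
We use these weights if $\pi_i \leq b$, and $(\pi_i^2/r_i,0)$ if
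$\pi_i > b$. In the second case too we have
$\gamma w_i - v_i \geq -\lambda(\pi_i-z)$, by (ii) and because $x/r(x)$ and
$x/(x-z)$ are decreasing for $x>z$. Summing over $i$ gives
$\sum_i(\gamma w_i - v_i) \geq 0$, and \eqref{eqn:integrated} completes the
proof.
\end{IEEEproof}

The terms of $F$ are easy to control:

\begin{lemma}\label{lem:terms}
The functions $A$ and $d[z,\cdot\,]$ are nondecreasing, and $B$ is
nonincreasing. For $x > x_0$ and $y = \max\{x,z\}$,
\begin{equation*}
  A(x) \geq \tau(sK-\tau Y), \qquad
  B(x) \leq \frac s2 + \frac{\kappa S}{k}, \qquad
  -d[z,x] \leq \frac{1-d(y)}{y}.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
We have $f[z,z,x] = \int_0^1 (1-t) f''(z+t(x-z)) \der t$. Here $\xi''$ is
decreasing, and $\eta''$ is increasing and at least $-s$. By $\xi(0)=0$ and
\eqref{eqn:atz}, $\xi[z,z,0] = Y+sK$, so that $A(0) = \tau(sK-\tau Y)$. The
claims about $d$ hold because $1-d$ is concave and nonnegative on $(0,1)$.
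\end{IEEEproof}

\subsection{The Order $1$}\label{sec:one}

Let $s=1$, so that $\chi = \phi$ and $x_0 = z/3$. We take $\tau = 1/2$,
except that $\tau = 3/10$ if $n=4$.

For $n \geq 4$, let $b$ be the solution of $\phi(1/(1-b)) = \gamma$. By
\eqref{eqn:Y}, $b>z$. Since $\eta(b) = 0$ and $\xi(b) = b^2 d(b)$, condition
(ii) of Lemma~\ref{lem:criterion} is inequality \eqref{eqn:tangent} at $x=b$,
so it follows from (i).

For $n=3$, let $b = 0.416$. If $\pi_i > b$ for some $i$, we argue directly.
By the chain rule, $J$ is $(1-\pi_i)J(\pi^{-i})$ plus the information that
the output carries about whether the letter is $i$. The latter is at most
$C_1^{(2)}$, because mutual information is convex in the channel. Thus
$J \leq 1.584\, C_1^{(2)} \leq C_1^{(2)} \ln 3/\ln 2$, which is what we need.
We may therefore assume that (ii) holds.

It remains to verify (i). As $\od(r(x))/x$ is increasing,
Lemma~\ref{lem:c} shows that admissibility only has to be checked at one
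point $\bar b \in [b,\frac12]$.

Suppose first that $n \geq 13$. Since $\gamma$ decreases with $n$, we may
take $\bar b = 0.207$. For $x \leq \bar b$ we have $r(x) \leq 3x/2$, so
$\od(r(x)) \leq 0.451$, while $\od(c(\bar b))/\od(c_*) > 0.55$. This gives
admissibility. Furthermore $1-d(x) \leq 0.119$ and $d(z) \geq 0.927$. For
$x \geq z$, \eqref{eqn:Y} and $Y \leq n\gamma$ give
$\xi[z,z,x] \leq \xi''(z)/2 = Y+K-n\gamma/2 \leq S$, so $A(x) \geq S/2$. By
Lemma~\ref{lem:terms} and $S \geq 1$,
\begin{equation*}
  r(x)F(x) \geq \frac S2 - 0.451\Big(\frac12 + \frac S8\Big)
     - \frac{13}{12}\cdot\frac{S}{0.927}\cdot\frac32\cdot 0.119
  \geq 0.234\,S - 0.226 > 0.
\end{equation*}
For $x \leq z$ we use $r(x) \leq z$ and $S \leq 1.6$, and find that
$r(x)F(x) \geq \frac14 - \frac{0.7}{12} - 1.87\cdot 0.073 > 0$.

Now suppose that $3 \leq n \leq 12$. If $A(x_1)$ and $B(x_1)$ are
nonnegative, then by Lemma~\ref{lem:terms}
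\begin{equation}\label{eqn:interval}
  F(x) \geq \frac{A(x_1)}{r(x_2)} - \frac{B(x_1)}{1-r(x_2)}
            + \lambda\, d[z,x_1] \qquad \text{for all } x \in (x_1,x_2].
\end{equation}
The right-hand side is an explicit number: with
$\phi[y,y,x] = y\phi(x/y)/(x-y)^2$ and $\phi[y,y,y] = 1/(2y)$,
\begin{equation*}
  A(x) = \kappa S - 1 + \gamma - \gamma\,\phi[z,z,x], \qquad
  B(x) = \kappa S/k + 1 - \gamma - \phi[1-z,1-z,1-x].
\end{equation*}
Table~\ref{tab:small} covers $(z/3,\bar b]$ by at most four intervals for
each $n$. At all their left end points $A$ and $B$ are positive, and so is
the bound \eqref{eqn:interval}. For example, for $n=4$ and the interval
$(0.40,0.416]$, which gives the smallest entry, the three terms are $1.6796$,
$-1.3442$ and $-0.2744$. The last three columns show that $b \leq \bar b$
and that $(\bar b, r(\bar b))$ is admissible. This proves (i).

\begin{table}[t]
\caption{Verification of condition (i) for $\alpha=1$ and $3 \leq n \leq 12$}
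\label{tab:small}
\centering
\begin{tabular}{r|ccc|l|l|ccc}
$n$ & $\gamma$ & $S$ & $\lambda$ & end points after $z/3$, $z$
 & bounds \eqref{eqn:interval} & $\phi\big(\frac{1}{1-\bar b}\big)$
 & $\od(r(\bar b))$ & $\frac{\od(c(\bar b))}{\od(c_*)}$\\[3pt]
\hline
3 &0.3691&1.4773&2.5773&0.416            &0.31, 0.14            &--    &0.843&0.883\\
4 &0.2075&1.4810&2.2642&0.36, 0.40, 0.416&0.49, 0.13, 0.09, 0.06&0.2087&0.872&0.883\\
5 &0.1386&1.3352&1.8903&0.30, 0.364      &1.68, 0.66, 0.24      &0.1392&0.806&0.807\\
6 &0.1018&1.3014&1.7508&0.327            &2.22, 0.15            &0.1025&0.687&0.751\\
7 &0.0792&1.2772&1.6564&0.298            &2.74, 0.29            &0.0795&0.602&0.705\\
8 &0.0642&1.2589&1.5879&0.276            &3.25, 0.39            &0.0649&0.543&0.669\\
9 &0.0536&1.2444&1.5357&0.257            &3.75, 0.49            &0.0539&0.493&0.638\\
10&0.0458&1.2327&1.4945&0.242            &4.25, 0.57            &0.0463&0.456&0.612\\
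11&0.0397&1.2229&1.4611&0.229            &4.75, 0.64            &0.0403&0.425&0.590\\
12&0.0350&1.2147&1.4333&0.217            &5.25, 0.72            &0.0353&0.397&0.568
\end{tabular}

\medskip
The first interval is $(z/3,z]$ and the last end point is $\bar b$. The
bounds and the last column are rounded down, and $\od(r(\bar b))$ is
rounded up.
\end{table}

\subsection{General Orders}\label{sec:general}

Let $k \geq (15\alpha)^3 = 3375/s^3$ and $\tau = s/2$. We verify the
conditions of Lemma~\ref{lem:criterion} in two cases.

Suppose first that $s \leq 3/2$. Then $k \geq 1000$. Take
$b = (1+\tau^{-2})z$, so that $b \leq s/540 \leq 1/360$. Condition (ii)
becomes
\begin{equation}\label{eqn:heavy}
  \lambda(1+\tau+\tau^2) \geq (1+\tau^2)^2.
\end{equation}
By \eqref{eqn:Y}, $\lambda \geq s + (1-\tau)n/(\phi(n)+k)$. For $s \geq 1$,
\eqref{eqn:heavy} follows from $\lambda \geq 2\tau \geq 1$. For $s<1$ we have
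$n/(\phi(n)+k) \geq 1-s$, so $\lambda \geq 1-\tau+2\tau^2$, and the left-hand
side of \eqref{eqn:heavy} is at least $1+2\tau^2+\tau^3+2\tau^4$.

For $x_0 < x \leq b$ we have $r(x) \leq 7x/4$ and hence
$\od(r(x)) \leq 2x \leq s/270$, which gives admissibility. For $s = 3/2$ one
has $c(x) = \sqrt x(2+\sqrt x)/(1+\sqrt x)^2 \leq 2\sqrt x$. So by
\eqref{eqn:monotones}, $c(x) \leq \frac43 s\sqrt x$ for all $s \leq 3/2$, and
\begin{equation*}
  1-d(x) \leq \tfrac23 s^2 \sqrt b \leq 0.036\,s^2 \leq 0.081.
\end{equation*}
Moreover $S \leq 1.76$, so that $\lambda \leq 2$. Lemma~\ref{lem:terms} gives
$A \geq s^2/4$ and $B \leq s$, and
\begin{equation*}
  r(x)F(x) \geq s^2\big(\tfrac14 - \tfrac{1}{270}
     - 2\cdot\tfrac74\cdot 0.036\big) > 0.
\end{equation*}

Alternatively, suppose that $3/2 < s < 2$. Then $k \geq 422$. Take $b = 2z$.
Condition (ii) becomes $\lambda(2+\tau) \geq 4$, which holds because
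$\lambda \geq s$. For $x_0 < x \leq b$ we have $r(x) \leq 3x/2 \leq 3z$, so
again $\od(r(x)) \leq 2x$.

Now $d$ may be small, so we bound its logarithmic derivative. From
$-d' \leq c'$ and $d(y) \geq 1-c(y) = \chi(y)/(1-y)^2$ we get
$-d'/d \leq -\chi'/\chi$. The function $f(y) = -y\chi'(y)$ is nonnegative and
concave on $(0,1]$, so $f(t) \geq (1-t)f(y)$ for $t \in [y,1]$, and
$\chi(y) = \int_y^1 f(t)t^{-1}\der t \geq f(y)(\ln(1/y)-1)$. As
$\ln n \geq 6$, this shows that
\begin{equation*}
  -y\,d'(y) \leq d(y)/5 \qquad (0 < y \leq z).
\end{equation*}
For $z \leq x \leq b$, convexity of $d$ now gives
\begin{equation}\label{eqn:dterm}
  -r(x)\,d[z,x] \leq (2+\tau)\,d(z)/5.
\end{equation}
This also holds for $x_0 < x < z$, since then $x \geq 3z/7$ and
$-r(x)d[z,x] \leq -xd'(x) \leq d(x)/5 \leq (z/x)^{1/5}d(z)/5$. Next,
$\phi(n)+k \geq n\ln n$ implies that $Y \leq 1/6$, and hence
$\lambda d(z) = nS/k \leq 1.04\,s$. By Lemma~\ref{lem:terms},
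$A \geq \frac{11}{12}\tau s$ and $B \leq 0.51\,s$. As
$\od(r(x)) \leq 1/140$ and $\tau \geq 3/4$, \eqref{eqn:dterm} yields
\begin{equation*}
  r(x)F(x) \geq s\big(\tfrac{11}{12}\tau - 0.004 - 0.208(2+\tau)\big) > 0.
\end{equation*}

We can now put the pieces together.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:monotone}]
Sections~\ref{sec:easy}, \ref{sec:one} and \ref{sec:general} show that
$\eff_\alpha(n-1) \geq \eff_\alpha(n)$ whenever $n-1 \geq m_\alpha$, which
gives \eqref{eqn:exact} by induction.

For \eqref{eqn:almost} we may assume that $0<s<2$ and $m \geq 25$. Consider
one step as above, with $n>m$, and let $\beta = \min_i L_i/J \leq 1$. (There
is nothing to prove if $\min_i L_i = 0$.) Let $b$ be the largest
$x \leq 1/2$ with $\phi(1/(1-x)) \leq \beta$. Then $b \geq \sqrt\beta/2$,
because $\phi(1/(1-x)) \leq \od(x)^2$. We apply \eqref{eqn:integrated} with
$r = \pi$, taking $w_i = 0$ exactly when $\pi_i > b$. The pairs $(x,x)$ with
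$x \leq 1/2$ are admissible, and $w(x,x) \geq M(x)$, where
$M(x) = x\phi(1/x)+1-x = \int_x^1 t^{-s}\der t$. By \eqref{eqn:endpoints} and
convexity of $x \mapsto \phi(1/(1-x))$,
\begin{equation*}
  1 \geq \sum_i w_i\Big(\beta - \phi\Big(\frac{1}{1-\pi_i}\Big)\Big)
    \geq \beta \sum_i M(\pi_i)\Big(1-\frac{\pi_i}{b}\Big)_+
    \geq \beta\, nM(z)\Big(1-\frac zb\Big)_+.
\end{equation*}
The last step is Jensen's inequality for a product of two nonnegative,
nonincreasing convex functions. Since $nM(z) = \phi(n)+k \geq 1/\gamma$, we
obtain $\beta \leq \gamma + 2\sqrt\beta/n$. Hence
$\sqrt\beta \leq \sqrt\gamma + 2/n$, and $\gamma \leq 1/k \leq 1/25$ implies
that
\begin{equation*}
  \frac{1-\beta}{1-\gamma} \geq 1-\varepsilon_n, \qquad \text{where }
  \varepsilon_n = \frac{25}{24}\Big(\frac{2}{n\sqrt{n-1}} + \frac{4}{n^2}\Big).
\end{equation*}
Thus $\eff_\alpha(n-1) \geq (1-\varepsilon_n)\eff_\alpha(n)$, and
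\eqref{eqn:almost} follows from
$\sum_{n>m}\varepsilon_n \leq \frac{25}{24}(4/\sqrt m + 4/m) \leq 5/\sqrt m$.
\end{IEEEproof}

\section{Orders Below One}\label{sec:small}

For $\alpha < 1$ no assumption on the alphabets is needed, and there is no
threshold on $m$. The extremal family changes at $\alpha = 1/2$.

\begin{theorem}[Arbitrary Alphabets]\label{thm:small}
Let $\alpha \in (0,1)$, $\rho = 1/\alpha-1$ and $m \geq 2$. For any family of
distributions on any space,
\begin{equation}\label{eqn:small}
  \e^{-\rho C_\alpha^{(m)}} \leq
  \begin{cases}
    m^{-\rho} + (1-m^{-\rho})\,\e^{-\rho R_\alpha}
      & \text{for } \alpha \in [\frac12,1),\\[2pt]
    \Phi(\e^{-R_\alpha}) & \text{for } \alpha \in (0,\frac12],
  \end{cases}
\end{equation}
where $\Phi(t) = \E\big[\big(\frac{1+N}{m}\big)^\rho\big]$ with
$N \sim \bin(m-1,t)$. For each $\alpha$ and each value of
$R_\alpha \in [0,\infty]$ there is a family for which equality holds for all
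$m$.
\end{theorem}

For example, if $\alpha \in [\frac12,1)$ and $R_\alpha < \infty$, then
$R_\alpha - C_\alpha^{(m)} \leq \rho^{-1}(\e^{R_\alpha}/m)^\rho$. The proof
samples the letters at random, as in Maurey's method \cite{Pisier1981}. The
moment comparisons in it are of the kind used to find the best constants in
Rosenthal's inequality for nonnegative random variables
\cite{IbragimovSharakhmetov2001,Schechtman2007}; we include their proofs.
We also need a lemma that allows us to integrate them over $\X$.

\begin{lemma}\label{lem:binomial}
For $\rho \geq 1$, the function $y \mapsto \Phi(y^{1/\rho})$ is concave on
$[0,1]$.
\end{lemma}

\begin{IEEEproof}
We have to show that $t\Phi''(t) \leq (\rho-1)\Phi'(t)$. Let
$\Delta_j = (j+1)^\rho - j^\rho$ and $N' \sim \bin(m-2,t)$. Up to a common
positive factor, $\Phi'(t)$ is $\E[\Delta_{N'+1}]$ and $t\Phi''(t)$ is
$\E[N'(\Delta_{N'+1}-\Delta_{N'})]$. For $j \geq 1$, the formula
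$\Delta_j = \rho\int_0^1 (j+y)^{\rho-1}\der y$ gives
\begin{equation*}
  \Delta_j \geq (1+1/j)^{1-\rho}\Delta_{j+1}
           \geq \big(1-(\rho-1)/j\big)\Delta_{j+1},
\end{equation*}
from which the lemma follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:small}]
Fix $\pi$, draw $\theta_1,\ldots,\theta_m$ independently from it, and let
$X_i = p_{\theta_i}^\alpha$. The functions $a = \E X_i$ and $q = \E X_i^s$ on
$\X$ satisfy $\int a^s \der\mu = \e^{-\rho I_\alpha(\pi)}$ and
$\int q \der\mu = 1$. The empirical distribution of the sample has at most
$m$ points, so
\begin{equation}\label{eqn:sampling}
  \e^{-\rho C_\alpha^{(m)}}
  \leq \int \E\Big[\Big(\frac1m\sum_i X_i\Big)^s\Big] \der\mu.
\end{equation}
By \eqref{eqn:identity} and continuity, it is sufficient to prove
\eqref{eqn:small} with $I_\alpha(\pi)$ in place of $R_\alpha$.

Suppose that $1 < s \leq 2$. Then $(\sum x_i)^s - \sum x_i^s$ is concave in
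each $x_i \geq 0$ separately. By Jensen's inequality,
$\E(\sum X_i)^s \leq (ma)^s + m(q-a^s)$, and we substitute this in
\eqref{eqn:sampling}.

Now suppose that $s \geq 2$, and fix a point where $q>0$. For $x,y \geq 0$ we
have $(x+y)^s - y^s = x f(x^\rho)$, where
$f(w) = s\int_0^1 (\zeta w^{1/\rho}+y)^\rho \der\zeta$ is concave because
$\rho \geq 1$. Jensen's inequality under the distribution of $X_i$ weighted
by $X_i/a$ gives
\begin{equation*}
  \E(X_i+y)^s \leq y^s + a f(q/a) = \E(X_i^*+y)^s,
\end{equation*}
where $X_i^*$ equals $(q/a)^{1/\rho}$ with probability
$t = (a^s/q)^{1/\rho} \leq 1$ and is $0$ otherwise. We replace the $X_i$ one
by one by independent $X_i^*$, and find that the integrand in
\eqref{eqn:sampling} is at most
\begin{equation}\label{eqn:sizebias}
  \frac qt\, \E\Big[\Big(\frac{\bin(m,t)}{m}\Big)^s\Big] = q\,\Phi(t).
\end{equation}
By Lemma~\ref{lem:binomial} and Jensen's inequality for the probability
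measure $q\der\mu$, its integral is at most $\Phi(\e^{-I_\alpha(\pi)})$.

It remains to prove sharpness. The erasure channel with infinitely many
letters has $\e^{-\rho C_\alpha^{(m)}} = 1-t+tm^{-\rho}$ and
$\e^{-\rho R_\alpha} = 1-t$. This gives equality for $\alpha \geq 1/2$, and
for all $\alpha$ if $R_\alpha = \infty$. For $\alpha \leq 1/2$ and
$t \in (0,1]$, let $\mu$ be the distribution of an infinite sequence
$x_1,x_2,\ldots$ of independent Bernoulli$(t)$ variables, and let
$p_\theta(x) = x_\theta/t$ for $\theta = 1,2,\ldots$ Then
$\e^{-\rho I_\alpha(\pi)} = t^{-1}\int(\sum\pi_\theta x_\theta)^s\der\mu$ is
convex and symmetric in $\pi$, so on $m$ points it is minimized by the
uniform distribution. As in \eqref{eqn:sizebias}, the minimum is $\Phi(t)$.
Letting $m \to \infty$ shows that $R_\alpha = \ln(1/t)$.
\end{IEEEproof}

\section{Counterexamples}\label{sec:counterexamples}

Two examples explain the ranges of orders in our results.

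\subsection{Efficiency is not decreasing for $\alpha < 1/2$}

Let $\X = \Theta = \{1,\ldots,n\}$ and
$P_\theta(x) = (1-\varepsilon)/n + \varepsilon\mathbf{1}_{\{x=\theta\}}$.
Expanding \eqref{eqn:J} gives
$J(\pi) = \frac{\alpha}{2} n\varepsilon^2(1-\sum\pi_\theta^2) +
O(\varepsilon^3)$, uniformly in $\pi$. Hence, for $2 \leq m < n$ and
$\rho = 1/\alpha-1 > 1$,
\begin{equation*}
  \lim_{\varepsilon\downarrow0}
  \frac{\ell_\alpha\big(\e^{C_\alpha^{(m)}}\big)}{\ell_\alpha(\e^{R_\alpha})}
  = \frac{1-1/m}{1-1/n}
  < \frac{1-m^{-\rho}}{1-n^{-\rho}}
  = \frac{\ell_\alpha(m)}{\ell_\alpha(n)},
\end{equation*}
because $(1-y^\rho)/(1-y)$ is strictly increasing on $(0,1)$. So for
$\alpha<1/2$, \eqref{eqn:main} and \eqref{eqn:exact} fail however large $m$
is.

\subsection{The alphabet size matters for $\alpha \geq 1$}

Fix $R \in (0,\infty)$, and for $n \geq \e^R$ take
$t = \ell_\alpha(\e^R)/\ell_\alpha(n)$ in Example~\ref{ex:erasure}. Then
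$R_\alpha = R$. If $\alpha \geq 1$, then $t \to 0$ as $n \to \infty$, so
$C_\alpha^{(m)} \to 0$ for every $m$. Thus Theorem~\ref{thm:small} has no
nontrivial counterpart for these orders.

\section{Summary}

We have strengthened the equality of channel capacity and minimax redundancy
by bounding the loss from using only $m$ input letters. By
Theorem~\ref{thm:main}, the erasure channel is the worst case for Shannon
capacity for all $m$, and for every order $\alpha \geq 1/2$ when
$m \geq m_\alpha$. Theorem~\ref{thm:small} identifies the worst case on
arbitrary alphabets for all $\alpha \in (0,1)$ and all $m$. For finite
alphabets, the exact constant remains open when $m < m_\alpha$
(Conjecture~\ref{conj:all}) and when $\alpha < 1/2$.

\end{document}
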